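# Calm scenario trees of polynomial size and an approximation scheme for Wasserstein-robust multistage programs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multistage stochastic programming; Calm modification; Scenario tree; Nonanticipativity; Wasserstein distance

**Abstract.** For any $N$ paths and any horizon, we construct a nonanticipative map onto a scenario tree with $N^{O(\delta^{-14})}$ scenarios. Within Euclidean distance $\varepsilon$ of the given paths, this map satisfies the Pythagorean inequality of a metric projection up to $\delta\varepsilon^2$. The exponent must grow as $\delta$ decreases. For fixed $\delta$, the construction takes polynomially many real operations and convex quadratic programs. Together with calm modifications, it gives a linear program of polynomial size that solves multistage linear programs with Wasserstein ambiguity around a finite fan, up to an additive error proportional to $\delta$. This application assumes bounded decisions, data in a box and relatively complete recourse. It needs neither a filtration distance nor regularity of conditional distributions.

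## 1. Introduction

Let $\xi=(\xi_1,\dots,\xi_T)\in\mathbb R^{sT}$ denote a path of data, and put $\xi^t=(\xi_1,\dots,\xi_t)$. For a distribution $P$ on a set $\Xi$ of paths, the $T$-stage stochastic linear program is

$$v(P)=\inf_x\ \mathbb E_P\,F(x(\xi),\xi),\qquad F(x,\xi)=\sum_{t=1}^T\langle c_t(\xi_t),x_t\rangle .\tag{1}$$

The infimum is over *policies* on $\Xi$. These are Borel maps $x$ such that $x_t$ depends only on $\xi^t$, $x_1\in X_1$, and

$$x_t\in D_t(x_{t-1},\xi_t):=\{x'\in X_t: A_tx'+B_t(\xi_t)x_{t-1}=h_t(\xi_t)\},\qquad t\ge2 .$$

The sets $X_t$ are polyhedral, and $c_t,B_t,h_t$ are affine.

To solve (1), one usually replaces $P$ by a scenario tree. The resulting error was estimated with a filtration distance in [8] and with the nested distance in [15]. Küchler [11] considered trees of the form $f(\xi)$, with $f$ nonanticipative, and transferred policies by calm modifications. Jiang and Chen [10] developed this approach with the aim of removing both the filtration distance and Küchler's continuity assumptions. In these two papers, the quality of a tree is measured by the distance between $\xi$ and $f(\xi)$.

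This raises the question of how many scenarios a good map $f$ needs. Suppose that the data stay close to a *fan* of paths $z^1,\dots,z^N$. With two stages, one maps $\xi$ to the nearest $z^i$. With more stages, that map uses future observations. The methods of [7] turn a fan into a tree, but their estimates concern the paths of the fan itself. The size bounds for stagewise constructions are exponential in $T$, see [16]. Causal quantization has also been studied in information theory, for instance for memoryless sources [14], at high resolution [12] and with a stagewise tolerance [4]. If conditional laws must be preserved too, the classical quantization rate can be lost [6].

In this paper we show that, in the Euclidean norm, nonanticipativity costs an arbitrarily small amount of accuracy and only polynomially many scenarios. Theorem 2.6 gives a nonanticipative map $f$ with at most $N^{C\delta^{-14}}$ values such that, for every $i$,

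$$\|\xi-f(\xi)\|^2+\|f(\xi)-z^i\|^2\le\|\xi-z^i\|^2+\delta\varepsilon^2\quad\text{whenever }\|\xi-z^i\|\le\varepsilon .\tag{2}$$

The constant $C$ is absolute. The first term says that $f$ is almost as accurate as the anticipative choice of a nearest path. The second says that $f$ is calm with modulus one at all paths of the fan, up to the additive error. We know of no earlier construction of polynomial size with property (2).

Modulus one allows us to compute a substitute for $v$ that is stable without a filtration distance. The value $v$ itself is not stable in this sense (Example 3.1). Let $W_r$, $1\le r<\infty$, be the ordinary Wasserstein distance for the Euclidean norm. For $\varepsilon>0$, put

$$v_\varepsilon(P)=\inf_x\ \sup\{\mathbb E_Q F(x(\xi),\xi): Q(\Xi)=1,\ W_r(Q,P)\le\varepsilon\}.\tag{3}$$

Static problems of this type were treated in [13]. The multistage analogue with $r=\infty$ was studied in [2] and approximated there by restricted decision rules. Under Assumption 1 below and for finitely supported $P$, Theorem 2.10 gives an additive approximation scheme for (3) over all policies. The degree of its polynomial size bound does not depend on $T$.

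Our proof borrows exponential weights from online prediction [3], and overlapping splits counted by a potential from [5,9]. It also uses the control of subset means called resilience in [19], and Maurey's sampling argument [17].

Throughout, $\|\cdot\|$ is the Euclidean norm of the whole vector, in contrast to the maximum over stages used in [10]. The largest absolute coordinate is $\|\cdot\|_\infty$. The letter $C$ denotes absolute constants that may change from line to line. An *operation* is an arithmetic operation, comparison, rounding, exponential or logarithm on real numbers, or the projection of a point onto a polyhedron. Bounds on the number of operations also bound the dimensions and numbers of inequalities of these polyhedra. We do not analyse bit complexity, and our exponents are too large for practical use.

**Definition 1.1** (*Tree map*). A tree map is a Borel map $f:\mathbb R^{sT}\to\mathbb R^{sT}$ with finitely many values, called scenarios, such that $f_t(\xi)$ depends only on $\xi^t$.

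The following assumption is needed only for the application to (3).

**Assumption 1.** The sets $X_t$ are nonempty and bounded. The set $\Xi=\Xi_1\times\dots\times\Xi_T$ is a compact box, and $\Xi_1$ is a single point. Moreover, $D_t(x,\xi_t)\ne\emptyset$ for all $x\in X_{t-1}$ and $\xi_t\in\Xi_t$.

Under this assumption, $\Delta$ denotes $\max F-\min F$ over $X_1\times\dots\times X_T\times\Xi$. The next fact follows from [18, Example 9.35], see also [10, Proposition 1.1].

**Proposition 1.2.** *Under Assumption 1, there is a constant $B$ such that the Hausdorff distance between $D_t(x,\xi_t)$ and $D_t(x',\xi_t')$ is at most $B(\|x-x'\|+\|\xi_t-\xi_t'\|_\infty)$ for all $x,x'\in X_{t-1}$ and $\xi_t,\xi_t'\in\Xi_t$.*

## 2. Main results

We first construct the tree in continuous time. Let $\mathcal H=L_2([0,T];\mathbb R^s)$. We identify a path $\xi$ with the function equal to $\xi_t$ on $(t-1,t]$, which preserves norms. For real $t$, let $\pi_t$ be multiplication by the indicator of $[0,t]$. Write $\|\zeta\|_t=\|\pi_t\zeta\|$ and $\langle\zeta,\zeta'\rangle_t=\langle\pi_t\zeta,\zeta'\rangle$.

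Fix a fan $z^1,\dots,z^N$ with $N\ge2$, and a number $\sigma\in(0,\sigma_0]$. The absolute constant $\sigma_0\le1/3$ is chosen after Lemma 2.3. Put $\Lambda=(1+\sigma^{-1})\ln N\ge1$.

**Definition 2.1** (*States*). A state $S=(K;K_1,\dots,K_N)$ consists of closed convex subsets of $\mathcal H$ with $K\subseteq K_i$ for all $i$. Its weights are

$$w_i=\begin{cases}\exp(-d(z^i,K_i)^2)&\text{if }d(z^i,K_i)^2\le\sigma^{-1}\ln N,\\0&\text{otherwise.}\end{cases}$$

Put $W=\sum_iw_i$ and $\phi(S)=\ln(N/W)$. The state is *alive* if $W>0$. In that case we consider only indices with $w_i>0$. For these, let $y^i$ be the projection of $z^i$ onto $K_i$, and set

$$q_i=w_i/W,\qquad m=m(S)=\sum_iq_iy^i .$$

We write $S'\preceq S$ if each set of $S'$ is contained in the corresponding set of $S$. For a closed half-space $G$ and an index set $I$, the state $S[G,I]\preceq S$ is obtained by replacing $K$, and every $K_i$ with $i\in I$, by $K\cap G$. We write $S[G]$ if $I=\{1,\dots,N\}$.

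The set $K$ will record what is known about the input. An alive state has $0\le\phi(S)\le\Lambda$ and $q_i\ge e^{-\Lambda}$. If $S'\preceq S$ and $w_i'>0$, then $y'^i\in K_i$, and the Pythagorean inequality for the projection onto $K_i$ gives

$$w_i'\le w_i\exp(-\|y'^i-y^i\|^2).\tag{4}$$

For a nonempty set $I$ of indices of positive weight, define

$$\mu_I=\frac1{q(I)}\sum_{i\in I}q_i(y^i-m),\qquad \ell(I)=1+\ln\frac1{q(I)} .$$

The first lemma finds a time up to which the points $y^i$ are concentrated, and a direction in which they then begin to separate.

**Lemma 2.2.** *Every alive state admits a time $\tau=\tau(S)\in(0,T]$ with the following properties.*

*(i) $\|\mu_I\|_\tau\le14\sigma\sqrt{\ell(I)}$ for every $I$.*

*(ii) If $\tau<T$, there are a unit vector $u=\pi_\tau u$ and a number $h$ such that $I=\{i:\langle u,y^i-m\rangle\ge h\}$ is nonempty and $h\ge\sigma\sqrt{\ell(I)}$.*

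*If the $y^i$ are step functions on a common partition with $n_0$ pieces, then $\tau,u,h$ can be found with $e^{C\Lambda}(sn_0)^C$ operations.*

**Proof.** Let $Y$ be a real function of the index, regarded as a random variable under $q$, and let $c>0$. Suppose that every value $h$ of $Y$ satisfies $h\le c\sqrt{\ell(\{Y\ge h\})}$. The decreasing rearrangement of $Y$ at $\alpha\in(0,1)$ is then at most $c\sqrt{\ln(e/\alpha)}$. Averaging over $(0,q(I))$ and using Jensen's inequality, we obtain

$$\mathbb E_q[Y\mid I]\le c\sqrt{\ell(I)+1}\le c\sqrt{2\ell(I)}\qquad\text{for every }I.\tag{5}$$

We next define a small family of index sets. Take a prime $p$ with $4e^{2\Lambda}\le p\le Ce^{2\Lambda}$. Choose a map $\iota$ from $\mathbb Z_p$ to the indices such that $\hat q_i=|\iota^{-1}(i)|/p$ satisfies $|\hat q_i-q_i|\le1/p$. Thus $|\hat q_i-q_i|\le e^{-\Lambda}q_i/4$. For each integer $l\ge1$ with $2^l\le2e^\Lambda$, put $k=\lceil\Lambda/l\rceil$ and $n=k2^l\le p$. List all multisets

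$$J=\{\iota(a+bj):j\in U\},\qquad a,b\in\mathbb Z_p,\quad U\subseteq\{1,\dots,n\},\quad|U|\le8k .$$

There are at most $2^{8kl}(1+2^{-l})^n\le2^{8kl}e^k$ choices of $U$, and $kl\le4\Lambda$. Hence the list has at most $e^{C\Lambda}$ members. Let $\mathcal I$ consist of all singletons and all nonempty sets

$$\Big\{i:\Big\langle\sum_{j\in J}(y^j-m),\,y^i-m\Big\rangle_t\ge h\Big\},\qquad J\text{ in the list},\ t\in[0,T],\ h\in\mathbb R .$$

Let $\tau$ be the largest $t\le T$ such that $\|\mu_I\|_t^2\le2\sigma^2\ell(I)$ for all $I\in\mathcal I$.

If $\tau<T$, equality holds at $\tau$ for some $I\in\mathcal I$. Put $u=\pi_\tau\mu_I/\|\mu_I\|_\tau$ and $Y(i)=\langle u,y^i-m\rangle$. If no value of $Y$ satisfied (ii), then (5) would hold with some $c<\sigma$. This contradicts $\mathbb E_q[Y\mid I]=\sigma\sqrt{2\ell(I)}$, and (ii) follows.

For (i), put $g^i=\pi_\tau(y^i-m)$. The singletons give $\|g^i\|^2\le4\sigma^2\Lambda$. Given $I$, choose $l$ with $2^{-l}<q(I)\le2^{1-l}$. Then $l\le2\ell(I)$ and $k<nq(I)\le2k$. For independent uniform $a,b\in\mathbb Z_p$, the indices $i_j=\iota(a+bj)$, $1\le j\le n$, are pairwise independent with law $\hat q$. Set

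$$Z=\frac1{nq(I)}\sum_{j:\,i_j\in I}g^{i_j}.$$

We have $\|\mathbb EZ-\pi_\tau\mu_I\|\le\frac14e^{-\Lambda}\cdot2\sigma\sqrt\Lambda\le\sigma$ and

$$\mathbb E\|Z-\mathbb EZ\|^2\le\frac{4\sigma^2\Lambda\,\hat q(I)}{nq(I)^2}\le\frac{5\sigma^2\Lambda}k\le10\sigma^2\ell(I).$$

The expected number of terms in $Z$ is at most $5k/2$. By Markov's inequality, some realization has at most $8k$ terms and satisfies $\|Z-\pi_\tau\mu_I\|\le6\sigma\sqrt{\ell(I)}$.

If $Z=0$, (i) follows. Otherwise let $Y(i)=\langle Z,g^i\rangle/\|Z\|$. The upper level sets of $Y$ belong to $\mathcal I$, so (5) applies with $c=\sqrt2\sigma$. Consequently,

$$\|\mu_I\|_\tau\le\|Z\|+6\sigma\sqrt{\ell(I)}\le\mathbb E_q[Y\mid I]+12\sigma\sqrt{\ell(I)}\le14\sigma\sqrt{\ell(I)} .$$

Finally, for fixed $J$, the inner products that define $\mathcal I$ are affine in $t$ on each piece of the partition. Their order changes $O(N^2n_0)$ times, so $\mathcal I$ can be enumerated within the stated bound. The functions $t\mapsto\|\mu_I\|_t^2$ are piecewise affine, which gives $\tau$. Sorting the values of $Y$ gives $h$. □

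The potential $\phi$ controls the movement of the mean. It is essential that the coefficient in the next estimate is at most slightly larger than one.

**Lemma 2.3.** *There is an absolute constant $C_1$ with the following property. Let $S'\preceq S$ be alive states, and let $I^*=\{i:w_i'>0,\ y'^i\ne y^i\}$. Then*

$$\|m(S')-m(S)\|_{\tau(S)}^2\le\big(C_1\sigma^2+q'(I^*)\big)\big(\phi(S')-\phi(S)\big).\tag{6}$$

**Proof.** Take a unit vector $u=\pi_{\tau(S)}u$ and let $Y(i)=\langle u,y^i-m\rangle$. Then $\mathbb E_qY=0$. Lemma 2.2(i), applied to the level sets of $\pm Y$, gives

$$q(|Y|\ge h)\le2\exp\big(1-h^2/(196\sigma^2)\big),\qquad h>0 .$$

A centred variable with such tails satisfies $\ln\mathbb E_qe^{\lambda Y}\le C_1\sigma^2\lambda^2/4$ for all real $\lambda$, with $C_1$ absolute [20, Proposition 2.5.2].

Let $H=\sum_iq_i'\ln(q_i'/q_i)$. Jensen's inequality yields $\lambda\mathbb E_{q'}Y\le H+\ln\mathbb E_qe^{\lambda Y}$. Optimizing over $\lambda>0$, we get $\mathbb E_{q'}Y\le\sqrt{C_1\sigma^2H}$.

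Put $V=\sum_iq_i'\|y'^i-y^i\|^2$. Inequality (4) implies $H+V\le\phi(S')-\phi(S)$. Moreover,

$$\langle u,m(S')-m(S)\rangle\le\sqrt{C_1\sigma^2H}+\sqrt{q'(I^*)V}.$$

The Cauchy–Schwarz inequality now gives (6). □

We choose $\sigma_0\le1/3$ with $C_1\sigma_0^2\le1$. Let $u=\pi_{\tau(S)}u$ be a unit vector, let $h\ge0$, and let $G=\{\zeta:\langle u,\zeta-m\rangle\ge h\}$. If $S[G]$ is alive, its mean lies in $G$. Hence (6) gives

$$\phi(S[G])-\phi(S)\ge h^2/2.\tag{7}$$

This also holds if $S[G]$ is not alive, since its potential is then infinite.

For an alive state $S$ with $\tau(S)<T$, take $u,h,I$ from Lemma 2.2(ii). Define

$$G^\pm(S)=\{\zeta:\pm(\langle u,\zeta-m\rangle-h/2)\ge0\},\qquad S^+=S[G^+(S)],\qquad S^-=S[G^-(S),I].$$

The *chain* of an alive state $S_0$ is the sequence $S_0,\dots,S_n$ with $S_{j+1}=S_j^-$. It ends at the first $n$ for which $\tau(S_n)=T$ or $\phi(S_n^-)>\phi(S_0)+\sigma^4$.

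**Lemma 2.4.** *(a) We have $\phi(S^+)-\phi(S)\ge\sigma^2/8\ge\sigma^4$ and*

$$\sum_\pm\exp\big(-8\sigma^{-2}(\phi(S^\pm)-\phi(S))\big)\le1 .$$

*(b) Every chain has $n\le e^\Lambda$. With $\omega=\sqrt{C_1+8}\,\sigma^3$,*

$$\|m(S_n)-m(S_j)\|_{\tau(S_j)}\le\omega,\qquad 0\le j\le n.\tag{8}$$

**Proof.** By (7), $\phi(S^+)-\phi(S)\ge h^2/8\ge\sigma^2\ell(I)/8$. By (4), passing to $S^-$ multiplies each weight in $I$ by at most $e^{-h^2/4}\le e^{-\sigma^2/4}$. Therefore $\phi(S^-)-\phi(S)\ge\sigma^2q(I)/8$. The sum in (a) is thus at most $q(I)/e+e^{-q(I)}\le1$.

Each step of a chain raises $\phi$ by at least $\sigma^2e^{-\Lambda}/8$, so $n\le8\sigma^2e^\Lambda\le e^\Lambda$. Apply Lemma 2.3 to $S=S_j$ and $S'=S_n$. Every $i\in I^*$ was affected by one of the intermediate steps, whence $w_i-w_i'\ge\sigma^2w_i'/4$. Since $W/W'\le e^{\sigma^4}\le1+2\sigma^4$, we get $q'(I^*)\le8\sigma^2$. Now (8) follows from (6). □

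We can now describe a procedure that reads an input $\zeta\in\mathcal H$ and writes an output $\Phi(\zeta)\in\mathcal H$. It maintains a state, a clock $t$ and a reference path $b$. Initially all sets equal $\mathcal H$, $t=0$ and $b=0$.

The procedure works in rounds. A round that starts in an alive state $S_0$ computes the chain $S_0,\dots,S_n$, and sets $b'=m(S_n)$ and $d=\pi_t(b'-b)$. None of these depends on the unread input. For $j=0,\dots,n$, it then performs the following steps.

1. Suppose that $d\ne0$ and that $j$ is the first index of this round with $\tau(S_j)>t$. Test whether $\zeta$ belongs to
$$G=\{\zeta':\langle d,\zeta'-m(S_j)\rangle\ge\sigma^3\|d\|\}.$$
If so, end the round in the state $S_j[G]$, leaving $t$ and $b$ unchanged.
2. If $\tau(S_j)>t$, write $b'$ on $(t,\tau(S_j)]$, and set $t=\tau(S_j)$ and $b=b'$. If now $t=T$, stop.
3. If $\zeta\in G^+(S_j)$, end the round in the state $S_j^+$. Otherwise continue with the next $j$ or, if $j=n$, end the round in the state $S_n^-$.

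If a round ends in a state that is not alive, the procedure writes $0$ on $(t,T]$ and stops.

Every test involves only $\pi_t\zeta$, where $t$ is the current clock. Thus $\pi_t\Phi(\zeta)$ depends only on $\pi_t\zeta$, for every real $t$. Also, $\zeta$ belongs to the set $K$ of every state visited.

**Proposition 2.5.** *Let $R>0$ and $\eta\in(0,1]$. After rescaling and a suitable choice of $\sigma$, the procedure is a decision tree with at most $N^{C\eta^{-7}}$ nodes. It can be constructed with $N^{C\eta^{-7}}(sT)^C$ operations. For all $\zeta$, $i$ and $t$ with $\|\zeta-z^i\|_t\le R$,*

$$\|\zeta-\Phi(\zeta)\|_t^2\le\|\zeta-z^i\|_t^2+\eta R^2.\tag{9}$$

**Proof.** Rescale all paths so that $R^2=\sigma^{-1}\ln N$.

*Size.* Consider the states $S'$ in which a round starting at $S_0$ can end. By Lemma 2.4(a) and induction along the chain, those arising in Step 3 satisfy

$$\sum_{S'}\exp\big(-8\sigma^{-2}(\phi(S')-\phi(S_0))\big)\le1.$$

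Each of them has $\phi(S')-\phi(S_0)\ge\sigma^4$. Step 1 contributes at most one more state, whose potential exceeds $\phi(S_0)$ by at least $\sigma^6/2$, by (7). With $\lambda=8\sigma^{-2}+4\sigma^{-6}$, summing over all these states gives

$$\sum_{S'}e^{-\lambda\phi(S')}\le2e^{-2}e^{-\lambda\phi(S_0)}\le\tfrac12e^{-\lambda\phi(S_0)} .$$

Hence the sum of $e^{-\lambda\phi(S_0)}$ over all rounds of the decision tree is at most $2$. Each term is at least $e^{-\lambda\Lambda}$, so there are at most $2e^{\lambda\Lambda}$ rounds. By Lemma 2.4(b), the tree has at most $\exp(C\sigma^{-6}\Lambda)\le N^{C\sigma^{-7}}$ nodes.

All the sets are polyhedra. Their normals, and hence the points $y^i$, are step functions that jump only at integers and at times $\tau(S)$ of states of the tree. Lemma 2.2 therefore gives the bound on the number of operations.

*Accuracy.* It suffices to treat $t=T$, because we may replace $\zeta$ by $z^i$ after time $t$. Let $S_\zeta$ be the state all of whose sets equal $\{\zeta\}$. Then $m(S_\zeta)=\zeta$ and

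$$\phi(S_\zeta)\le\ln N+\|\zeta-z^i\|^2\le\Lambda .$$

Every visited state $S$ satisfies $S_\zeta\preceq S$ and is therefore alive.

Number the rounds that write some output by $k=1,\dots,\nu$. Round $k$ writes a path $b_k$ on $(t_{k-1},t_k]$, where $t_0=0$ and $t_\nu=T$. Each of these rounds except the last ends in Step 3, so

$$\nu\le1+\Lambda\sigma^{-4}\le2\Lambda\sigma^{-4}.$$

Put $b_{\nu+1}=\zeta$ and $d_k=\pi_{t_k}(b_{k+1}-b_k)$. Telescoping gives

$$\|\zeta-\Phi(\zeta)\|^2=\sum_{k=1}^\nu\big(\|\zeta-b_k\|_{t_k}^2-\|\zeta-b_{k+1}\|_{t_k}^2\big)=\sum_{k=1}^\nu\|d_k\|^2+2\sum_{k=1}^{\nu-1}\langle d_k,\zeta-b_{k+1}\rangle.\tag{10}$$

Let $S^{(k)}$ be the state at which round $k$ writes for the last time, and put $S^{(\nu+1)}=S_\zeta$. Then $S^{(k+1)}\preceq S^{(k)}$ and $\tau(S^{(k)})=t_k$. By (8) and (6),

$$\|d_k\|\le2\omega+\sqrt{(1+C_1\sigma^2)\big(\phi(S^{(k+1)})-\phi(S^{(k)})\big)} .$$

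Minkowski's inequality yields

$$\Big(\sum_k\|d_k\|^2\Big)^{1/2}\le2\omega\sqrt\nu+\sqrt{(1+C_1\sigma^2)\phi(S_\zeta)}\le\sqrt{\phi(S_\zeta)}+C\sigma\sqrt\Lambda.\tag{11}$$

For $k<\nu$, the vector $d$ of round $k+1$ is $d_k$, and this round did not end in Step 1. Together with (8), this gives

$$\langle d_k,\zeta-b_{k+1}\rangle\le(\sigma^3+\omega)\|d_k\|.$$

By (11) and the Cauchy–Schwarz inequality, the last sum in (10) is at most $C\sigma^3\sqrt{\nu\Lambda}\le C\sigma\Lambda$. Thus

$$\|\zeta-\Phi(\zeta)\|^2\le\phi(S_\zeta)+C\sigma\Lambda\le\|\zeta-z^i\|^2+C\sigma R^2 .$$

Taking $\sigma=\min\{\sigma_0,\eta/C\}$ completes the proof. □

To obtain both terms of (2), we feed the procedure an amplified version of its own error.

**Theorem 2.6.** *Let $z^1,\dots,z^N\in\mathbb R^{sT}$, $N\ge2$, $\varepsilon>0$ and $\delta\in(0,1]$. There is a tree map $f$ with at most $N^{C\delta^{-14}}$ scenarios that satisfies (2) for all $\xi$ and $i$. It can be constructed and evaluated with $N^{C\delta^{-14}}(sT)^C$ operations. If the term $\|f(\xi)-z^i\|^2$ is omitted from (2), the exponent $14$ can be replaced by $7$.*

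**Proof.** Put $\beta=\delta/4$. Apply Proposition 2.5 with $R=4\varepsilon/\beta$ and $\eta=\beta^2/16$, so that $\eta R^2=\varepsilon^2$.

Given $\xi$, run the procedure as follows. Whenever the output $a$ has been written on an interval, define the input on that interval by

$$\zeta=a+(\xi-a)/\beta .$$

This is well defined, since no test looks beyond the clock. We have $a=\Phi(\zeta)$, and $\pi_ta$ depends only on $\pi_t\xi$. At each node of the decision tree, the test is an affine inequality in $\xi$.

Suppose that $\|\xi-z^i\|\le\varepsilon$. Put $g=\xi-a$ and $g'=z^i-a$, so that $\zeta-a=g/\beta$ and $\zeta-z^i=g/\beta-g'$. Let $t\le T$ be maximal with $\|\zeta-z^i\|_t\le R$. Expanding (9) gives

$$2\langle g,g'\rangle_t\le\beta\big(\|g'\|_t^2+\varepsilon^2\big).$$

Since $g-g'=\xi-z^i$, it follows that

$$\|g\|_t^2+\|g'\|_t^2\le\|\xi-z^i\|_t^2+\beta\big(\|g'\|_t^2+\varepsilon^2\big).\tag{12}$$

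As $\beta\le1/4$, both $\|g\|_t^2$ and $\|g'\|_t^2$ are at most $2\varepsilon^2$. Hence $\|\zeta-z^i\|_t<R$, and continuity forces $t=T$. The last term of (12) is at most $3\beta\varepsilon^2\le\delta\varepsilon^2$.

Let $f_k(\xi)$ be the average of $a$ over $(k-1,k]$, for $k=1,\dots,T$. Averaging is an orthogonal projection that fixes $\xi$ and $z^i$, so it increases neither distance on the left of (12). This proves (2).

For the last assertion, take $\zeta=\xi$, $R=\varepsilon$ and $\eta=\delta$ in Proposition 2.5, and average in the same way. □

Enlarging the fan makes the error small in any prescribed finite set of directions.

**Corollary 2.7.** *Let $z^1,\dots,z^N\in\mathbb R^{sT}$ and unit vectors $u^1,\dots,u^k\in\mathbb R^{sT}$ be given, with $N,k\ge1$. For $\varepsilon>0$ and $\delta\in(0,1]$, there is a tree map $f$ with at most $(3Nk)^{C\delta^{-56}}$ scenarios such that $\|\xi-z^i\|\le\varepsilon$ implies*

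$$\|f(\xi)-z^i\|\le\|\xi-z^i\|+\delta\varepsilon,\qquad\max_j|\langle u^j,\xi-f(\xi)\rangle|\le\delta\varepsilon.\tag{13}$$

*The number of operations obeys the same bound, multiplied by $(sT)^C$.*

**Proof.** Apply Theorem 2.6 to the paths $z^i$ and $z^i\pm(\varepsilon/\delta)u^j$, with radius $2\varepsilon/\delta$ and parameter $\delta^4/4$. The additive error in (2) is then $\delta^2\varepsilon^2$, which gives the first inequality.

With $a=f(\xi)$, inequality (2) for a path $z$ reads $2\langle\xi-a,z-a\rangle\le\delta^2\varepsilon^2$. Taking $z=z^i\pm(\varepsilon/\delta)u^j$, we obtain

$$\frac\varepsilon\delta|\langle u^j,\xi-a\rangle|\le\frac{\varepsilon^2}2+\langle\xi-a,a-z^i\rangle\le\frac{\varepsilon^2}2+\frac{\|\xi-z^i\|^2}4\le\varepsilon^2 .\qquad\square$$

We now turn to problem (3), under Assumption 1. Policies are carried from the tree to $\Xi$ by the construction of [10,11].

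**Definition 2.8** (*Calm modification*). Let $f$ be a tree map with values in $\Xi$, and let $x$ be a policy on a set containing its scenarios. The calm modification $\bar x$ is defined by $\bar x_1=x_1$ and by taking $\bar x_t(\xi)$ to be the projection of $x_t(f(\xi))$ onto $D_t(\bar x_{t-1}(\xi),\xi_t)$.

This is a policy on $\Xi$. By Proposition 1.2,

$$\|\bar x_t(\xi)-x_t(f(\xi))\|\le B\big(\|\bar x_{t-1}(\xi)-x_{t-1}(f(\xi))\|+\|\xi-f(\xi)\|_\infty\big).$$

Induction and boundedness give a constant $L$, depending only on the model and not on $f$ or $x$, such that

$$|F(\bar x(\xi),\xi)-F(x(f(\xi)),f(\xi))|\le L\|\xi-f(\xi)\|_\infty.\tag{14}$$

Let $\Sigma\subseteq\Xi$ be a closed set with $P(\Sigma)=1$. For a policy $x$ on $\Sigma$, write $J^\Sigma_\varepsilon(x)$ for the supremum in (3), restricted to distributions $Q$ on $\Sigma$.

**Lemma 2.9.** *Under Assumption 1, $J^\Sigma_{(1+\theta)\varepsilon}(x)\le J^\Sigma_\varepsilon(x)+r\theta\Delta$ for $\theta\ge0$. Consequently, all distributions $P,P'$ on $\Xi$ satisfy*

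$$|v_\varepsilon(P)-v_\varepsilon(P')|\le\frac{r\Delta}\varepsilon W_r(P,P').$$

**Proof.** Let $W_r(Q,P)\le(1+\theta)\varepsilon$ and $\kappa=(1+\theta)^{-r}$. The mixture $\kappa Q+(1-\kappa)P$ lies within distance $\varepsilon$ of $P$. Replacing $Q$ by it changes the expected cost by at most $(1-\kappa)\Delta\le r\theta\Delta$.

The second assertion follows from the triangle inequality, with $\theta=W_r(P,P')/\varepsilon$. □

**Theorem 2.10.** *Let Assumption 1 hold, and let $P$ assign probabilities $p_1,\dots,p_N$ to paths $z^1,\dots,z^N\in\Xi$. Let $1\le r<\infty$, $\varepsilon>0$ and $\delta\in(0,1]$. With at most $(NsT)^{(2/\delta)^C}$ operations, one can construct a tree map $f$ with values in $\Xi$ and a set $\Sigma\subseteq\Xi$ of at most that many paths, containing the scenarios of $f$ and the $z^i$, with the following property.*

*Let $\hat v$ be the value of the linear program*

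$$\begin{aligned}\min\quad&\lambda\varepsilon^r+\sum_ip_i\alpha_i\\ \text{s.t.}\quad&\alpha_i\ge F(x(a),a)-\lambda\|a-z^i\|^r\qquad(a\in\Sigma,\ 1\le i\le N),\\&\lambda\ge0,\qquad x\text{ a policy on }\Sigma,\end{aligned}\tag{15}$$

*and let $\bar x$ be the calm modification of an optimal $x$. Then*

$$\hat v\le v_\varepsilon(P)\le J^\Xi_\varepsilon(\bar x)\le\hat v+\delta\big((r+1)\Delta+L\varepsilon\big).\tag{16}$$

*The map $f$ and the set $\Sigma$ do not depend on the costs or constraints of the program.*

**Proof.** Apply Corollary 2.7 to the $sT$ coordinate vectors, with radius $\varepsilon/\delta$ and parameter $\delta^2$. Project each coordinate of the resulting map onto the corresponding side of the box $\Xi$. This preserves nonanticipativity, and it preserves (13) for $\xi\in\Xi$. Thus $\xi\in\Xi$ and $\|\xi-z^i\|\le\varepsilon/\delta$ imply

$$\|f(\xi)-z^i\|\le\|\xi-z^i\|+\delta\varepsilon,\qquad\|\xi-f(\xi)\|_\infty\le\delta\varepsilon.\tag{17}$$

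Let $\Sigma$ consist of the scenarios of $f$ and the paths $z^i$.

For fixed $x$, the quantity $J^\Sigma_\varepsilon(x)$ is the value of a finite transportation problem with one budget constraint. By linear programming duality, $\hat v=\min_xJ^\Sigma_\varepsilon(x)$. Every policy on $\Xi$ restricts to a policy on $\Sigma$, so $\hat v\le v_\varepsilon(P)$. The second inequality in (16) holds by definition.

For the third, let $W_r(Q,P)\le\varepsilon$. Take random paths $\xi\sim Q$ and $Z\sim P$ with $\mathbb E\|\xi-Z\|^r\le\varepsilon^r$. The event $\mathcal G=\{\|\xi-Z\|\le\varepsilon/\delta\}$ has probability at least $1-\delta$. Put $\xi'=f(\xi)$ on $\mathcal G$, and $\xi'=Z$ elsewhere.

Then $\xi'\in\Sigma$. By (17) and Minkowski's inequality, its law lies within distance $(1+\delta)\varepsilon$ of $P$. Using (14), (17) and Lemma 2.9, we conclude that

$$\mathbb EF(\bar x(\xi),\xi)\le\mathbb EF(x(\xi'),\xi')+L\delta\varepsilon+\delta\Delta\le\hat v+r\delta\Delta+L\delta\varepsilon+\delta\Delta .\qquad\square$$

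In particular, suppose that the true distribution lies within distance $\varepsilon$ of the fan. Then the right-hand side of (16) bounds the true expected cost of $\bar x$, whatever the true conditional distributions are.

**Remark 2.11.** The constant $L$ obtained from projections may be exponential in $T$. A uniform margin removes this effect. Suppose that the sets $D_t(x,\xi_t)$ remain nonempty when $h_t$ is shifted by any vector of norm at most $\varrho>0$. Write $y=x(f(\xi))$, put $\lambda_1=0$ and $\bar x_1=y_1$, and for $t\ge2$ define

$$g_t=A_ty_t+B_t(\xi_t)y_{t-1}-h_t(\xi_t),\qquad\lambda_t=\max_{2\le k\le t}\frac{\|g_k\|}{\varrho+\|g_k\|}.$$

If $\lambda_t=0$, set $\bar x_t=y_t$. Otherwise, by induction and convexity, $\bar x_{t-1}=(1-\lambda_t)y_{t-1}+\lambda_tx'$ with $x'\in X_{t-1}$. Take the point $x''\in X_t$ of least norm with

$$A_tx''+B_t(\xi_t)x'=h_t(\xi_t)-(1-\lambda_t)g_t/\lambda_t ,$$

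and set $\bar x_t=(1-\lambda_t)y_t+\lambda_tx''$.

This defines a policy with $\|\bar x_t-y_t\|\le\varrho^{-1}\operatorname{diam}(X_t)\max_k\|g_k\|$. If the stage data are bounded uniformly in $t$, then (14) and (16) hold for this policy with $L=O(T)$ and $\Delta=O(T)$. The error per stage in (16) is then $O(\delta(r+\varepsilon))$, for every horizon.

**Remark 2.12.** Corollary 2.7 also applies to adjustable robust programs [1] with ellipsoidal right-hand sides, and no recourse assumption is needed there. Consider $k$ constraints

$$\langle a^j,x(\xi)\rangle\ge b_j+\langle u^j,\xi\rangle\qquad\text{for all }\|\xi\|\le1,$$

where $x$ is nonanticipative and $\|u^j\|\le1$. Apply the corollary to the nonzero directions $u^j$, with $N=1$, $z^1=0$ and $\varepsilon=1$. Divide $f$ by $1+\delta$. The at most $(3k)^{C\delta^{-56}}$ scenarios reached from the unit ball lie in that ball, so imposing the constraints only on them is a relaxation. For any solution $x$ of this relaxation, the nonanticipative rule $x\circ f$ violates each constraint by at most $2\delta$ on the whole ball.

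## 3. Examples

The first example is a variant of a well-known one, see [8]. It explains why we work with $v_\varepsilon$ rather than $v$.

**Example 3.1.** Let $T=3$, $x_2\in[-1,1]$ and $x_3=x_2$, with cost $\xi_3x_3$ and $\Xi_2=\Xi_3=[-1,1]$. Let $\xi_2=\pm\theta$ with equal probabilities, where $0<\theta\le1$. Let $\xi_3\in\{-1,1\}$ agree with the sign of $\xi_2$ with conditional probability $3/4$. Then $v(P)=-1/2$.

Replacing $\xi_2$ by the constant $\theta$ is nonanticipative, stays in the support and moves every path by at most $2\theta$. Nevertheless, it changes the optimal value to $0$. Thus no two-sided estimate for $v$ in terms of $\|\xi-f(\xi)\|$ holds for all processes with a constant that depends only on the model. We have used no such estimate from [10].

For $\varepsilon\ge\theta$, the Wasserstein ball contains the law with $\xi_2=0$, and hence $v_\varepsilon(P)=0$. Solving the program on the fan alone can therefore miss $v_\varepsilon(P)$ by $1/2$, however small $\varepsilon$ is.

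The second example shows that the exponents in Theorem 2.6 must depend on $\delta$.

**Example 3.2.** (a) Fix $k\ge1$, and let $T=k+1$, $s=N^k$ and $\gamma_t^2=10^{t-k}$. Let $e_1,e_2,\dots$ be the coordinate vectors, and take

$$z^i=(\gamma_1e_i,\dots,\gamma_ke_i,0),\qquad 1\le i\le N.$$

Suppose that a tree map satisfies $\|\xi-f(\xi)\|^2\le1+\delta$ for all $\xi$ within distance $1$ of this fan, where $\delta\le10^{1-k}/4$. We claim that it has at least $N^k$ scenarios.

If it had fewer, some unit vector $u\in\mathbb R^s$ would be orthogonal to the last component of every scenario. For indices $i_1,\dots,i_t$, consider

$$\xi=(\gamma_1e_{i_1},\dots,\gamma_te_{i_t},\gamma_{t+1}e_{i_t},\dots,\gamma_ke_{i_t},\rho u),\qquad\rho^2=1-2\sum_{j<t}\gamma_j^2 .$$

This path lies within distance $1$ of $z^{i_t}$, and its last stage contributes at least $\rho^2$ to the squared error. Hence

$$\|f_t(\xi)-\gamma_te_{i_t}\|^2\le\delta+2\sum_{j<t}\gamma_j^2\le\Big(\frac14+\frac29\Big)\gamma_t^2<\frac{\gamma_t^2}2 .$$

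So $f_t(\xi)$ determines $i_t$. By nonanticipativity, different sequences $(i_1,\dots,i_k)$ produce different scenarios, a contradiction.

An anticipative map needs only $N$ values here. The example also shows that (2) with $\delta=0$ admits no size bound in terms of $N$ alone.

(b) For the full inequality (2), the exponent must be at least of order $1/\delta$. Let $\delta\le1/4$, $k=\lfloor1/(4\delta)\rfloor$, $z^i=e_i\in\mathbb R^N$ and $\varepsilon^2=2$. For a set $J$ of $k$ indices, put $\xi_J=k^{-1}\sum_{i\in J}e_i$.

Inequality (2) reads $\langle\xi_J-f(\xi_J),e_i-f(\xi_J)\rangle\le\delta$. Averaging over $i\in J$ gives $\|\xi_J-f(\xi_J)\|^2\le\delta$. Two sets with the same image therefore satisfy $|J\setminus J'|\le2\delta k^2\le k/2$. Each scenario serves at most $2^kN^{k/2}$ sets, so for large $N$ at least

$$\binom Nk2^{-k}N^{-k/2}\ge N^{k/3}$$

scenarios are required. We do not know the optimal power of $1/\delta$ in the exponent, which lies between $1$ and $14$.
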